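# Feature Selection in Nonlinear SVMs via Spectral Sampling: Approximation Schemes with Tight Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a kernel Support Vector Machine (SVM) on exactly $B$ input features is a nonconvex mixed-integer problem. D'Onofrio, Faenza and Palagi proved that, for polynomial kernels and fixed dual variables, choosing the features is a monotone submodular maximization problem. This gives a $(1-1/e)$-approximation for that subproblem. It gives no guarantee for the complete problem, and submodularity fails for Gaussian kernels. We give $(1-\varepsilon)$-approximation algorithms for the complete problem, for both kernel families. Their running time is governed by a log-determinant $\Gamma$ of the data. For fixed degree and accuracy, and up to logarithmic factors in the exponent, it is $\exp(\Gamma)$ for polynomial kernels and $\exp(\Gamma^2)$ for Gaussian kernels, times a polynomial. Both powers of $\Gamma$ are optimal under the randomized Exponential Time Hypothesis. For the original subproblem with degree $d$, we obtain ratio $1-(1-1/d)^d-\varepsilon$ in polynomial time, and ratio $1-\varepsilon$ by a fixed-parameter scheme in the rank of the support vectors.

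## 1 Introduction

A classifier that reads few input variables is easier to inspect than one that reads them all. Embedded feature selection chooses these variables during training, and a cardinality constraint lets the user prescribe their number. In a nonlinear SVM the selected features enter every entry of the kernel matrix nonlinearly, so the quality of a selection is hard to certify without enumerating all subsets.

This paper determines how much computation is needed to solve this problem to within a prescribed relative gap.

### 1.1 Related work

D'Onofrio, Faenza and Palagi [6] place the cardinality constraint in the SVM dual. Their Propositions 1 and 2 concern polynomial kernels with the dual vector held fixed. They show that the objective is monotone and supermodular in the selected set, and that passing to complements gives a monotone submodular maximization problem. The greedy algorithm therefore attains ratio $1-1/e$ [14]. Their methods for the complete problem are heuristics. They also show that the Gaussian objective is neither submodular nor supermodular, and leave a decomposition for that kernel to future work. We know of no earlier approximation scheme for their model.

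Approximation algorithms are known for neighbouring problems, including variable selection in kernel two-sample tests [22] and low-rank sparse ridge regression [23]. For maximum coverage in an explicitly listed hypergraph with edges of size at most $d$, Ageev and Sviridenko [1] obtain ratio $1-(1-1/d)^d$. Better ratios are known for graphs [11].

The closest techniques concern sums of rank-one matrices chosen from $n$ vectors in dimension $\rho$. Jourdan, Macgregor and Sun [9] enumerate spectral equivalence classes of subsets. Brown, Laddha and Singh [4] maximize concave, monotone, homogeneous functions of the sum in time $n^{O(\rho\log\rho/\varepsilon^2)}$. They guess the long vectors, solve a convex program and round. We follow that outline, but replace enumeration by a random guess whose success probability does not depend on $n$ or on the dimension. The guess uses leverage scores [2, 19]. Its cost is a log-determinant, known in Gaussian process optimization as the information gain [20].

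### 1.2 Contribution

Our main result, Theorem 1, goes beyond the guarantee of [6] in three ways. It covers the joint optimization over dual variables and features, it achieves ratio $1-\varepsilon$, and it applies to Gaussian kernels. The running time is exponential in a parameter of the data, and we prove that this is necessary. The lower bounds match the algorithms up to logarithmic factors in the exponent. In particular, the Gaussian problem is provably harder than the polynomial one.

We also strengthen the result of [6] in its own setting. Their submodular function is a coverage function, and the ratio $1-1/e$ can be improved for every degree with no assumption on the data.

Section 2 presents the model and the main theorem. Section 3 describes the sampling algorithm. Sections 4 and 5 treat polynomial and Gaussian kernels, Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the Appendix.

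## 2 The feature selection problem

### 2.1 The mixed-integer formulation

We are given samples $(x^i,y^i)\in\mathbb Q^n\times\{-1,1\}$, $i\in[m]$, with both labels present. We are also given rationals $C,\gamma>0$ and $c\ge0$, and a budget $1\le B<n$. Let $z_j=(x^i_j)_{i\in[m]}$ and put
$$A_j=\gamma z_jz_j^T,\qquad G_S=\sum_{j\in S}A_j,\qquad G=G_{[n]}.$$
We write $\odot$ for entrywise products and powers, and $x_S$ for the restriction of $x$ to $S$. The kernel matrix of a feature set $S$ is

- $K_S=(c\mathbf 1\mathbf 1^T+G_S)^{\odot d}$ for the polynomial kernel of integer degree $d\ge1$;
- $[K_S]_{ih}=\exp(-\gamma\|x^i_S-x^h_S\|^2)$ for the Gaussian kernel.

Throughout, $a=y\odot\alpha$. The SVM value of $S$ is
$$V(S)=\max\Big\{\mathbf 1^T\alpha-\tfrac12a^TK_Sa\ :\ y^T\alpha=0,\ 0\le\alpha\le C\Big\}>0 .$$
After a change of sign, the mixed-integer program of [6] is
$$V^*=\max\{V(S):S\subseteq[n],\ |S|=B\}.\tag{1}$$
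The optimality gap reported in [6] is $1-V(S)/V^*$.

For a fixed rational feasible $\alpha$, put $F(S)=a^TK_Sa$ and $H(T)=F([n])-F([n]\setminus T)$. The submodular subproblem of [6] is
$$H^*=\max\{H(T):T\subseteq[n],\ |T|=n-B\}.\tag{2}$$

### 2.2 The main result

Define a positive diagonal matrix $D$ as follows. For polynomial kernels, let $s_i=c+\gamma\|x^i\|^2$ and $D_{ii}=1/(Cs_i^{d-1})$, with $D_{ii}=1/C$ if $s_i=0$. For Gaussian kernels, let $D=I/(2C+2)$. Put
$$\Gamma=\max\{2,\ \ln\det(I+D^{-1}G)\},\qquad r=\max\{2,\ \operatorname{tr}((D+G)^{-1}G)\}.\tag{3}$$
Since $x/(1+x)\le\ln(1+x)$, we have $r\le\Gamma$. Let $L=\ln(m(C+2))$. By "poly" we mean a fixed polynomial in the input length, $d$ and $1/\varepsilon$.

The randomized Exponential Time Hypothesis (ETH) states that, for some $\theta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\theta N})$.

**Theorem 1.** *Let $0<\varepsilon\le1/2$. A randomized algorithm finds, with probability at least $2/3$, a set $S$ of size $B$ with $V(S)\ge(1-\varepsilon)V^*$. Its running time is*

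*(a) $\exp\big(O(\Gamma d^2\varepsilon^{-2}\ln^2(rd/\varepsilon))\big)\cdot\mathrm{poly}$ for polynomial kernels;*

*(b) $\exp\big(O(\Gamma(r+L)L\,\varepsilon^{-2}\ln^2(rL/\varepsilon))\big)\cdot\mathrm{poly}$ for Gaussian kernels.*

*Under the randomized ETH:*

*(c) for every fixed $d$, the polynomial problem has no constant-factor approximation in time $\exp(o(\Gamma/\ln\Gamma))\cdot\mathrm{poly}$;*

*(d) there is $\varepsilon_0>0$ such that, for every $\xi>0$, the Gaussian problem has no $(1-\varepsilon_0)$-approximation in time $\exp(\Gamma^{2-\xi}L^{O(1)})\cdot\mathrm{poly}$.*

**Remark 2.** For polynomial kernels, Appendix A.3 shows that
$$\ln\det(I+D^{-1}G)\le\ln\det(I+CK_{[n]})\le C\operatorname{tr}K_{[n]}.\tag{4}$$
If the kernel is bounded and the regularization weight $1/(Cm)$ is fixed, (a) is therefore an efficient polynomial-time approximation scheme, whatever $n$, $m$ and $B$ are.

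Now suppose that the data matrix has rank $\rho\ge1$, that $d$ is fixed, and that all input numbers have magnitude polynomial in $mn$. Then $\Gamma=O(\rho\ln(mn))$ for both kernels. Our hard instances are of this kind, so the exponents $1$ and $2$ are also the correct powers of the rank.

## 3 A sampling algorithm for feature subsets

This section does not involve the kernel. Here $D$ is any rational positive definite matrix, and $\Gamma,r$ are given by (3). Put $M_S=D+G_S$ and $M=M_{[n]}$. For $R\succ0$ and symmetric $Z$, define the norm
$$\|Z\|_R=\max\Big\{\|R^{-1/2}ZR^{-1/2}\|,\ \ r^{-1/2}\|R^{-1/2}ZR^{-1/2}\|_F\Big\},$$
where $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We call $S'$ *$\eta$-close* to $S$ if $|S'|=|S|$ and $\|M_{S'}-M_S\|_{M_S}\le\eta$.

Algorithm 1 tries to produce a set close to an unknown target. It uses a small absolute constant $\kappa$ and the parameters
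$$\delta=\kappa\eta^2/\ln r,\qquad N=\lceil(2r/\delta)\ln(8r/\delta)\rceil,\qquad \ell_j=\operatorname{tr}(M^{-1}A_j).$$

**Algorithm 1 (Spectral Sampling).**

1. Draw $N$ independent symbols. For $\ell_j>0$ and integer $0\le k\le\lceil\log_2(1/\ell_j)\rceil$, the symbol $(j,k)$ has probability $2^{-k-2}\ell_j/r$. The remaining probability, at least $1/2$, goes to a blank symbol.
2. Let $J$ be the set of features drawn. Counting symbols with multiplicity, put
$$R=D+\frac1N\sum_{(j,k)\text{ drawn}}\frac{2r}{2^k\ell_j}A_j,\qquad U=\{j\notin J:\operatorname{tr}(R^{-1}A_j)\le2\delta\}.$$
3. Write $M(p)=M_J+\sum_{j\in U}p_jA_j$. Find a dyadic $p$ that minimizes $\|M(p)-R\|_R$, to within $\eta/16$, over $p\in[0,1]^U$ with $\sum_jp_j=B-|J|$. If this region is empty, return any set of size $B$.
4. Let the entries of $p$ be multiples of $2^{-t_0}$. For $t=t_0,\dots,1$, pair up the entries that are odd multiples of $2^{-t}$. Independently in each pair, add $2^{-t}$ to a uniformly chosen entry and subtract it from the other.
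5. Return $J\cup\{j:p_j=1\}$.

The pairing in Step 4 exists because $\sum_jp_j$ is an integer.

**Proposition 1.** *Let $0<\eta\le1/2$. Algorithm 1 runs in time polynomial in the input length and $1/\eta$. For every $S$ of size $B$, its output is $\eta$-close to $S$ with probability at least $\exp\big(-O(\Gamma\eta^{-2}\ln^2(r/\eta))\big)$.*

The next proposition shows that we need only control the regularized kernel matrix, so the dual variables never have to be guessed.

**Proposition 2.** *If $t\ge1$ and $K_{S'}+I/C\preceq t(K_S+I/C)$, then $V(S')\ge V(S)/t^2$.*

## 4 Approximation algorithms for polynomial kernels

### 4.1 The complete problem

**Proposition 3.** *For the polynomial kernel, if $S'$ is $\eta$-close to $S$ with $\eta\le\varepsilon/(4d)$, then $e^{-\varepsilon}V(S)\le V(S')\le e^{\varepsilon}V(S)$.*

Run Algorithm 1 with $\eta=\varepsilon/(4d)$ a total of $\lceil2/\pi_0\rceil$ times, where $\pi_0$ is the probability bound of Proposition 1. With probability at least $1-e^{-2}$, some output is $\eta$-close to an optimal set. Train an SVM on each output and keep the one with largest value. This proves Theorem 1(a).

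### 4.2 The submodular subproblem

Put $\tilde x^i_0=\sqrt c$ and $\tilde x^i_j=\sqrt\gamma\,x^i_j$. For $\iota=(j_1,\dots,j_d)\in\{0,\dots,n\}^d$, let $E_\iota$ be the set of its nonzero entries, and let
$$w_\iota=\Big(\sum_{i}a_i\tilde x^i_{j_1}\cdots\tilde x^i_{j_d}\Big)^2\ge0.$$

**Observation 1.** *Expanding the kernel in its usual monomial feature map gives*
$$F(S)=\sum_{\iota:\,E_\iota\subseteq S}w_\iota,\qquad H(T)=\sum_{\iota:\,E_\iota\cap T\ne\emptyset}w_\iota .$$

Thus $H$ is the coverage function of a weighted hypergraph with edges of size at most $d$. This implies the monotonicity, supermodularity and submodularity statements of [6], and it permits better guarantees.

**Proposition 4.** *Consider problem (2) with a polynomial kernel, and let $\rho\ge1$ bound the rank of $\{x^i:\alpha_i>0\}$.*

*(a) A deterministic algorithm attains ratio $1-(1-1/d)^d-\varepsilon$ in time $\mathrm{poly}$.*

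*(b) A randomized algorithm attains ratio $1-\varepsilon$, with probability at least $2/3$, in time $\exp\big(O(\rho d^2\varepsilon^{-2}\ln^3(\rho d/\varepsilon))\big)\cdot\mathrm{poly}$.*

For fixed $d$, part (a) follows from Observation 1 and [1]. Our proof avoids listing the $n^{\Theta(d)}$ edges, so it keeps the polynomial dependence on $d$ that motivates the reformulation in [6]. The exponential factor in (b) does not depend on $n$, $B$, $C$ or the scale of the data.

## 5 An approximation scheme for Gaussian kernels

For Gaussian kernels we also use the Frobenius part of closeness. It makes the normal distributions with covariances $2M_S$ and $2M_{S'}$ close in Rényi divergence, and the regularized kernel matrices are expectations under these distributions.

**Proposition 5.** *For the Gaussian kernel, if $S'$ is $\eta$-close to $S$ with $\eta\le\varepsilon/\big(16\sqrt{L(L+r)}\big)$, then $e^{-\varepsilon}V(S)\le V(S')\le e^{\varepsilon}V(S)$.*

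Repeat the procedure of Section 4.1 with this $\eta$ and with $\varepsilon/2$ in place of $\varepsilon$, evaluating each $V(S)$ to within a factor $e^{\varepsilon/4}$. Such evaluations take polynomial time, because a dual solution supported on two opposite samples shows that $V(S)\ge\min\{C,1\}$. This proves Theorem 1(b).

**Remark 3.** By duality, $V(S)$ is the optimal regularized training loss on $S$, so one may prefer to minimize it. Propositions 3 and 5 are two-sided. The same procedures therefore approximate $\min_{|S|=B}V(S)$ to within a factor $e^{\varepsilon}$.

## 6 Lower bounds

The first reduction encodes the search for a sparse solution of a linear system, in the spirit of Natarajan [13].

**Proposition 6.** *Fix $d\ge1$ and $c=1$. A 1-in-3-SAT formula with $N$ variables, $N$ large, can be mapped in polynomial time to a polynomial-kernel instance with $m=2N+1$ and $\Gamma=O(N\ln N)$. If the formula is satisfiable then $V^*\ge N^7$, and otherwise $V^*=O(N^6)$.*

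By sparsification [8] and the linear-size reduction of [17], the randomized ETH excludes $2^{o(N)}$-time algorithms for 1-in-3-SAT. Since $\Gamma/\ln\Gamma=O(N)$, Theorem 1(c) follows.

The second reduction stores a graph on $N$ vertices in data of rank about $\sqrt N$. Write $\operatorname{cut}(Z)$ for the number of edges with exactly one end in $Z$.

**Proposition 7.** *Fix $\Delta$. A graph on $[N]$ with degrees between $1$ and $\Delta$ can be mapped in polynomial time to a Gaussian-kernel instance with rank $O(\sqrt N\ln N)$, $\Gamma=O(\sqrt N\ln^2N)$ and $L=O(\ln N)$, such that*
$$V^*\ge4C\big(\max_Z\operatorname{cut}(Z)-o(N)\big),\qquad V(S)\le4C\big(\operatorname{cut}(S\cap[N])+o(N)\big)$$
*uniformly over all $S$ of size $B$.*

We use the following consequence of Dinur's quasilinear PCP theorem [5] and the linear-size reductions of [15]. There are constants $\Delta$ and $\varepsilon_1>0$ such that 3-SAT instances of size $s$ reduce in polynomial time to approximating Max-Cut within $1-\varepsilon_1$, on graphs with $N\le s(\ln s)^{O(1)}$ vertices and degrees between $1$ and $\Delta$.

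The maximum cut of such a graph is at least $N/4$. By Proposition 7, a $(1-\varepsilon_1/2)$-approximation for (1) therefore decides the formula when $N$ is large. The running time in Theorem 1(d) would be $\exp(N^{1-\xi/2}(\ln N)^{O(1)})\cdot\mathrm{poly}=2^{o(s)}$. By [8], this contradicts the randomized ETH and proves Theorem 1(d).

## 7 Conclusion

The complete feature selection problem admits approximation schemes for both polynomial and Gaussian kernels. Under the randomized ETH, the optimal power of $\Gamma$ in the exponent is $1$ for the former and $2$ for the latter.

These are worst-case results, and we make no claim that the schemes compete with the heuristics of [6] in practice. The logarithmic factors, and the best dependence on $d$ and $\varepsilon$, remain open.

## A Appendix

### A.1 Proof of Proposition 1

We use the intrinsic matrix Bernstein inequality [21, Corollary 7.3.2]. Let $X_t$ be finitely many independent, centered, symmetric random matrices with $\|X_t\|\le\tau$ and $\sum_t\mathbb EX_t^2\preceq W$. Then
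$$\mathbb E\Big\|\sum_tX_t\Big\|=O\Big(\sqrt{\|W\|\lambda}+\tau\lambda\Big),\qquad \lambda=\ln\big(1+2\operatorname{tr}W/\|W\|\big).$$

**Observation 2.** *If moreover $\|W\|\le\tau$, $\operatorname{tr}W\le\tau r$ and $\tau\ln r\le1$, then $\mathbb E\|\sum_tX_t\|_I\le c_0\sqrt{\tau\ln r}$ for an absolute constant $c_0$.*

For the operator norm, raise the top eigenvalue of $W$ to $\tau$, so that $\lambda\le\ln(2r+3)$. For the Frobenius norm, use $\mathbb E\|\sum_tX_t\|_F^2\le\operatorname{tr}W\le\tau r$.

We need two further facts. First, $R\preceq tR'$ implies $\|Z\|_{R'}\le t\|Z\|_R$, because $\|R'^{-1/2}R^{1/2}\|^2\le t$. Second, whenever $D\preceq M'\preceq M$,
$$\operatorname{tr}\big(M'^{-1}(M'-D)\big)=m-\operatorname{tr}(M'^{-1}D)\le m-\operatorname{tr}(M^{-1}D)\le r.\tag{5}$$

**Proof of Proposition 1.** Step 3 minimizes a convex function that is $2\delta$-Lipschitz in each coordinate, so the ellipsoid method applies. Its solution can be rounded to multiples of $2^{-t_0}$, with $t_0=O(\ln(n/\eta))$, keeping the sum and the bounds. The other steps clearly take polynomial time.

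*An entropy bound.* Fix $S$ and let $S_+=\{j\in S:z_j\ne0\}$. Put $u_j=\sqrt\gamma\,M_S^{-1/2}z_j$ and $\sigma_j=\|u_j\|^2$. Then $\sum_{j\in S}u_ju_j^T\preceq I$ and $\ell_j\le\sigma_j\le1$ for $j\in S$. By (5), $\sum_{j\in S}\sigma_j\le r$.

Let $\Theta=M_S^{-1/2}MM_S^{-1/2}\succeq I$, so that $\ell_j=u_j^T\Theta^{-1}u_j$. Jensen's inequality in an eigenbasis of $\Theta$ gives $\sigma_j\ln(\sigma_j/\ell_j)\le u_j^T(\ln\Theta)u_j$. Since $\ln\Theta\succeq0$,
$$\sum_{j\in S_+}\sigma_j\ln\frac{\sigma_j}{\ell_j}\le\operatorname{tr}\ln\Theta=\ln\frac{\det M}{\det M_S}\le\Gamma.\tag{6}$$
This inequality is akin to entropic independence for determinantal measures [3].

*An ideal distribution.* For $j\in S_+$ put
$$k_j=\lceil\log_2(\sigma_j/\ell_j)\rceil,\qquad q_j=\frac{2^{k_j}\ell_j}{2r}\in\Big[\frac{\sigma_j}{2r},\frac{\sigma_j}{r}\Big].$$
Let $Q$ give probability $q_j$ to the symbol $(j,k_j)$ and the rest to the blank. Call a sequence of $N$ symbols in the support of $Q$ *good* if

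1. $\|R-M_S\|_{M_S}\le\eta/32$;
2. every $j\in S$ with $\sigma_j>\delta$ is drawn;
3. the exponents $k$ drawn sum to at most $4N(1+2\Gamma/r)$.

Draw $N$ independent symbols from $Q$. Let $Y_t=u_ju_j^T/q_j$ if the $t$-th symbol is $(j,k_j)$, and $Y_t=0$ if it is blank. Then $0\preceq Y_t\preceq2rI$ and $\mathbb EY_t=\sum_{j\in S}u_ju_j^T$, and
$$M_S^{-1/2}(R-M_S)M_S^{-1/2}=\sum_t(Y_t-\mathbb EY_t)/N .$$
Since $2r/N\le\delta$, Observation 2 applies with $\tau=\delta$ and $W=\delta\sum_{j\in S}u_ju_j^T$. By Markov's inequality, condition 1 fails with probability at most $32c_0\sqrt\kappa\le1/8$.

At most $r/\delta$ features of $S$ have $\sigma_j>\delta$. Each is missed with probability at most $e^{-N\delta/(2r)}\le\delta/(8r)$, so condition 2 fails with probability at most $1/8$.

By (6), $\sum_jq_jk_j\le1+2\Gamma/r$, so condition 3 fails with probability at most $1/4$. The good sequences thus have $Q$-probability at least $1/2$.

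*Change of measure.* The algorithm draws $(j,k_j)$ with probability $2^{-2k_j-1}q_j$, and it draws the blank with probability at least $1/2$. By condition 3, it produces a good sequence with probability at least
$$\tfrac12\cdot2^{-N-8N(1+2\Gamma/r)}=\exp(-O(N\Gamma/r))=\exp\big(-O(\Gamma\eta^{-2}\ln^2(r/\eta))\big).$$

*Rounding.* Condition on a good sequence. Then $J\subseteq S$ and $\frac12M_S\preceq R\preceq2M_S$, so condition 2 gives $S\setminus J\subseteq U$. The indicator of $S\setminus J$ is feasible in Step 3 and has value at most $\eta/16$. The computed $p$ therefore has value at most $\eta/8$.

Let $\tilde A_j=R^{-1/2}A_jR^{-1/2}$, so $\|\tilde A_j\|\le2\delta$ for $j\in U$. Suppose that $\|M(p)-R\|_R\le1/2$ before round $t$. Then $M(p)\preceq2R$, so $\sum_jp_j\tilde A_j\preceq2I$. By (5), this sum has trace at most $2r$.

Round $t$ changes $R^{-1/2}M(p)R^{-1/2}$ by a sum of independent terms $\pm2^{-t}(\tilde A_j-\tilde A_{j'})$, each of norm at most $2^{1-t}\delta$. Every paired entry satisfies $p_j\ge2^{-t}$, so the squares of these terms sum to at most
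$$2\cdot4^{-t}\sum_{j\text{ paired}}\tilde A_j^2\preceq4\delta\,2^{-t}\sum_jp_j\tilde A_j .$$
Observation 2 applies with $\tau=8\delta2^{-t}$. Hence the change in $M(p)$ exceeds $\eta2^{-t/4}/48$ in the norm $\|\cdot\|_R$ with conditional probability at most $48c_0\sqrt{8\kappa}\,2^{-t/4}$.

Now $\sum_{t\ge1}2^{-t/4}<6$. As long as no round exceeds its threshold, $\|M(p)-R\|_R\le\eta/4$, so the supposition stays valid. For small $\kappa$, with probability at least $1/2$ no round does. The output $S'$ then has size $B$ and satisfies $\|M_{S'}-M_S\|_{M_S}\le\eta/2+\eta/32\le\eta$. ∎

### A.2 Proof of Proposition 2

Let $\alpha$ be optimal for $S$, and put $b=\mathbf 1^T\alpha$ and $q=a^TK_Sa$. Since $s\alpha$ is feasible for $0\le s\le1$, optimality gives $q\le b$. Hence $b\le2V(S)$. Also $\|a\|^2\le Cb$, so the hypothesis gives $a^TK_{S'}a\le tq+(t-1)b$. The feasible point $\alpha/t$ yields
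$$V(S')\ge\frac bt-\frac{tq+(t-1)b}{2t^2}\ge\frac{V(S)}t-\frac{(t-1)V(S)}{t^2}=\frac{V(S)}{t^2}.\qquad∎$$

### A.3 Proofs of Proposition 3 and inequality (4)

We use two facts about positive semidefinite matrices $X,Y$ [7]. Schur's theorem states that $X\odot Y\succeq0$. Oppenheim's inequality states that $\det(X\odot Y)\ge\det X\cdot\prod_iY_{ii}$.

**Proof of Proposition 3.** With $t=e^{2\eta}$, closeness gives $M_{S'}\preceq tM_S$ and $M_S\preceq tM_{S'}$. Put $P=c\mathbf 1\mathbf 1^T+G_S$ and $P'=c\mathbf 1\mathbf 1^T+G_{S'}$. Then $P'\preceq tP+(t-1)D$.

For $0\le l<d$, the matrix $Y_l=P'^{\odot l}\odot P^{\odot(d-1-l)}$ is positive semidefinite, and its $i$-th diagonal entry is at most $s_i^{d-1}$. Hence $D\odot Y_l\preceq I/C$, and Schur's theorem gives
$$P'\odot Y_l+I/C\preceq t\,(P\odot Y_l+I/C).$$
Chaining these $d$ inequalities gives $K_{S'}+I/C\preceq t^d(K_S+I/C)$. The same holds with $S$ and $S'$ exchanged. Since $t^{2d}\le e^\varepsilon$, Proposition 2 completes the proof. ∎

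**Proof of (4).** Samples with $s_i=0$ give zero rows of both $G$ and $K_{[n]}$, so we delete them. Let $\hat P=c\mathbf 1\mathbf 1^T+G$ and $W=\operatorname{diag}(s_i^{(d-1)/2})$. Put $X=I+CW\hat PW$ and $Y=W^{-1}\hat P^{\odot(d-1)}W^{-1}$. Then $Y$ has unit diagonal and $X\odot Y=I+CK_{[n]}$. Therefore
$$\det(I+D^{-1}G)=\det(I+CWGW)\le\det X\le\det(I+CK_{[n]}).$$
The second inequality in (4) follows from $\ln(1+x)\le x$. ∎

### A.4 Proof of Proposition 4

Put $k=n-B$.

**Part (a).** Let $\bar F(p)=\sum_\iota w_\iota\prod_{j\in E_\iota}p_j$, and let $[\tau^d]$ denote extraction of the coefficient of $\tau^d$. Then
$$\bar F(p)=d!\,[\tau^d]\sum_{i,h}a_ia_h\,e^{c\tau}\prod_{j=1}^n\big(1-p_j+p_je^{\tau\gamma x^i_jx^h_j}\big),$$
because both sides are multilinear in $p$ and agree on $\{0,1\}^n$. So $\bar F$ can be evaluated in polynomial time with truncated power series.

For $\xi\in[0,1]^n$ write $\xi(E)=\sum_{j\in E}\xi_j$. Substituting $p_j=e^{s\xi_j}$ and expanding to order $d$ in $s$ computes $\sum_\iota w_\iota\,\xi(E_\iota)^l$ for all $l\le d$. We can therefore evaluate in polynomial time the concave function
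$$\Psi(\xi)=\sum_\iota w_\iota\Big(1-\big(1-\xi(E_\iota)/d\big)^d\Big).$$
At the indicator of an optimal set, $\Psi\ge(1-(1-1/d)^d)H^*$. Maximize $\Psi$ over $\{\xi\in[0,1]^n:\sum_j\xi_j=k\}$ with additive error $\varepsilon H([n])/n\le\varepsilon H^*$.

By the arithmetic-geometric mean inequality, $\bar H(\xi):=F([n])-\bar F(\mathbf 1-\xi)\ge\Psi(\xi)$. The function $\bar H$ is convex along every direction $e_j-e_{j'}$. As in [1], take two fractional coordinates and move along their direction to the better endpoint. After at most $n$ moves we reach a set $T$ of size $k$ with $H(T)\ge\bar H(\xi)$.

**Part (b).** Delete the samples with $\alpha_i=0$. Following [18], let $U$ consist of the $\min\{n,\ k+\lceil dk/\varepsilon\rceil\}$ features with the largest values $H(\{j\})$. We claim that some $T\subseteq U$ of size $k$ has $H(T)\ge(1-\varepsilon)H^*$.

Assume $U\ne[n]$. Let $T^*$ be optimal and put $b=\min_{j\in U}H(\{j\})$. For $T\subseteq U$ with $|T|<k$, Observation 1 gives
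$$\sum_{j\in U\setminus T}\big(H(\{j\})+H(T)-H(T\cup\{j\})\big)\le dH(T)\le dH^*.$$
So some $j\in U\setminus T$ has marginal gain at least $b-\varepsilon H^*/k$. Start from $T^*\cap U$ and add $|T^*\setminus U|$ such features. The claim follows from $H^*\le H(T^*\cap U)+b|T^*\setminus U|$.

Let $\nu=\lceil|U|/k\rceil=O(d/\varepsilon)$. Subadditivity gives $H(U)\le\nu H^*$. If $G_U=0$, all subsets of $U$ have the same value and we are done. Otherwise, apply Proposition 1 on the range of $G_U$, with features $U$, budget $k$, $D=G_U/\nu$ and $\eta=\varepsilon/(2d)$. Here $\Gamma=O(\rho\ln(1+\nu))$ and $r=O(\rho)$. Within the stated time, repeated runs produce with probability at least $2/3$ a set $T'$ of size $k$ with
$$\pm(G_{T'}-G_T)\preceq\eta\,(G_T+G_U/\nu).$$

Put $\hat P=c\mathbf 1\mathbf 1^T+G$ and $Y_l=(\hat P-G_T)^{\odot l}\odot(\hat P-G_{T'})^{\odot(d-1-l)}$. Then $0\preceq Y_l\preceq\hat P^{\odot(d-1)}$, and telescoping gives
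$$H(T')-H(T)=\sum_{l=0}^{d-1}a^T\big((G_{T'}-G_T)\odot Y_l\big)a .$$
For every feature set $X$, we have $a^T(G_X\odot\hat P^{\odot(d-1)})a=\sum_{\iota:\,j_1\in X}w_\iota\le H(X)$. By Schur's theorem,
$$|H(T')-H(T)|\le d\eta\,\big(H(T)+H(U)/\nu\big)\le\varepsilon H^*.$$
The best output thus has value at least $(1-2\varepsilon)H^*$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

### A.5 Proof of Proposition 5

We combine the Fourier representation of the kernel (see [16]) with a standard use of Hölder's inequality for Rényi divergences (see [12]).

Let $\theta=1/(C+1)$, so that $D=\theta I/2$. Let $\nu=e^\theta-1$, which is at most $1/C$. If $\omega\sim\mathcal N(0,2M_S)$ and $i\ne h$, then $\mathbb E\,e^{\mathrm i(\omega_i-\omega_h)}=e^{-\theta}[K_S]_{ih}$.

Fix a unit vector $v\in\mathbb R^m$ and put $g(\omega)=\frac1m\big|\sum_iv_ie^{\mathrm i\omega_i}\big|^2\in[0,1]$. Writing $\mathbb E_S$ for expectation under $\mathcal N(0,2M_S)$, we obtain
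$$\mathbb E_S\,g=\frac{e^{-\theta}}m\,v^T(K_S+\nu I)v\ \ge\ \frac{1-e^{-\theta}}m\ \ge\ \frac1{m(C+2)}=e^{-L}.\tag{7}$$

Let $1+\zeta_1,\dots,1+\zeta_m$ be the eigenvalues of $M_S^{-1}M_{S'}$. Closeness implies $|\zeta_l|\le2\eta$ and $\sum_l\zeta_l^2\le4\eta^2r$. Because of the spare factor $2$, these bounds also hold after exchanging $S$ and $S'$, which replaces $\zeta_l$ by $-\zeta_l/(1+\zeta_l)$.

Put $q=4L/\varepsilon>1$, so that $q|\zeta_l|\le1/2$. Let $f$ be the density of $\mathcal N(0,2M_{S'})$ with respect to $\mathcal N(0,2M_S)$. Diagonalizing the two covariances simultaneously and integrating gives
$$\mathbb E_Sf^q=\prod_l(1+\zeta_l)^{-(q-1)/2}\big(1-(q-1)\zeta_l\big)^{-1/2}\le\exp\Big(\frac{q(q-1)}2\sum_l\zeta_l^2\Big).$$
Here we used $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. By Hölder's inequality, $0\le g\le1$ and (7),
$$\mathbb E_{S'}\,g\le(\mathbb E_Sf^q)^{1/q}(\mathbb E_S\,g)^{1-1/q}\le\exp\big(2q\eta^2r+L/q\big)\,\mathbb E_S\,g\le e^{\varepsilon/2}\,\mathbb E_S\,g .$$
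As $v$ was arbitrary, $K_{S'}+\nu I\preceq e^{\varepsilon/2}(K_S+\nu I)$. This remains true with $1/C$ in place of $\nu$, and with $S$ and $S'$ exchanged. Apply Proposition 2. ∎

### A.6 Proof of Proposition 6

Index the coordinates of $\mathbb R^{2N}$ by literals. Let $\mathcal A$ be the affine space on which the two literals of each variable sum to $1$ and the three literals of each clause sum to $1$. Let $w^0$ be its point of least norm, and $\Pi$ the orthogonal projector onto $\mathcal A-w^0$. If $\mathcal A$ is empty or $\|w^0\|^2>N$, the formula is unsatisfiable, and we output an instance with zero data and $C=1$.

Otherwise take one negative sample $x^0=0$ and the positive samples $x^j=w^0+N\Pi e_j$, $j\in[2N]$. Put $B=N$, $\gamma=N^{-6}$ and $C=N^7$. All samples have norm at most $2N$. Hence $\Gamma=O(N\ln N)$, and the entries of $K_S-\mathbf 1\mathbf 1^T-dG_S$ are $O(N^{-8})$.

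For a feasible $\alpha\ne0$, put $t=\alpha_0=\sum_{j\ge1}\alpha_j$ and $w=\sum_{j\ge1}\alpha_jx^j/t\in\mathcal A$. The dual objective is
$$2t-\tfrac12t^2\big(dN^{-6}\|w_S\|^2+O(N^{-8})\big).\tag{8}$$

Suppose that $w\in\mathcal A$ encodes a satisfying assignment. Then $w=w^0+\Pi w=\frac1N\sum_{j:\,w_j=1}x^j$. Take $S=\{j:w_j=0\}$ and $t=C$. The value (8) is $2N^7-O(N^6)\ge N^7$.

Suppose that the formula is unsatisfiable, and let $|S|=N$ and $w\in\mathcal A$. If $S$ contains both literals of a variable, one of their coordinates is at least $1/2$. Otherwise, declaring the literals of $S$ false defines an assignment, and some clause has $l\ne1$ true literals. In the equation of that clause, replace each true literal by one minus its negation. A signed sum of three coordinates in $S$ then equals $1-l$.

In both cases $\|w_S\|^2\ge1/9$. Maximizing (8) over $t$ gives $O(N^6)$. ∎

### A.7 Proof of Proposition 7

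Orient the edges arbitrarily and put $b=\lfloor\sqrt N/\ln N\rfloor$. Implied constants may depend on $\Delta$.

**Two partitions of the edges.** Colour the edges properly with $O(1)$ colours and split the colour classes. This partitions the edges into $O(N/b)$ matchings of size at most $b$, which we call *first groups*.

Say that two distinct edges conflict if one of them meets an edge in the first group of the other. Each edge has $O(b)$ conflicts. Greedy colouring and splitting therefore give a second partition, into $O(b+N/b)$ conflict-free *second groups* of size at most $b$. These are also matchings. The total number of groups is $\Lambda=O(\sqrt N\ln N)$.

For a first group $p$ and a second group $q$, define vectors in $\{0,\pm1\}^N$ by
$$v_p=\sum_{(j,k)\in p}(e_j+e_k),\qquad v_q=\sum_{(j,k)\in q}(e_j-e_k).$$
If the edge $(j,k)$ lies in $p$ and $q$, no other edge of $q$ meets an edge of $p$. Hence
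$$v_p\odot v_q=e_j-e_k,\tag{9}$$
and distinct edges have distinct pairs $(p,q)$. Let $\Phi$ be the matrix whose columns are all these vectors. Its absolute column sums are at most $2b$ and its absolute row sums are at most $2\Delta$, so $\|\Phi\|^2\le4\Delta b$.

**The instance.** For each edge, with groups $p$ and $q$, create twelve triples $(u',u'',g)\in\mathbb R^N\times\mathbb R^\Lambda\times\mathbb R^\Lambda$:

- positive: $\big(\pm(v_p+\sigma v_q),\ 0,\ e_p+e_q\big)$ for $\sigma\in\{-1,1\}$;
- negative: $(\pm2v_f,\ 0,\ 4e_f)$ and $(0,\ \pm2e_f,\ 0)$ for $f\in\{p,q\}$.

Turn each triple into a sample as follows. Start from $(N^{-2}u',N^{-2}u'',N^{-3}g)$. Replace each coordinate of the last two blocks by $N^2$ copies, each divided by $N$. Append $N$ zero coordinates. Put
$$B=n-N,\qquad\gamma=1,\qquad C=\frac{N^8}{b\lceil\sqrt N\rceil}.$$
Then
$$N^8=o(CN),\qquad CN^{-8}b^2=o(1).\tag{10}$$
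The data have rank at most $3\Lambda$, and all numbers are polynomially bounded. This gives the stated bounds on the rank, $\Gamma$ and $L$.

Let $|S|=B$ and $Z=S\cap[N]$. Every copied coordinate keeps a fraction $\pi\ge1-1/N$ of its copies, with $\pi$ depending on the coordinate. Up to a linear isometry,
$$x^i_S=(N^{-2}u_i,\ N^{-3}\tilde g_i).$$
Here $u_i$ consists of $u'_i$ restricted to $Z$, followed by $u''_i$ with each coordinate scaled by its $\sqrt\pi$. The vector $\tilde g_i$ is $g_i$ scaled in the same way. We have $\|u_i\|^2=O(b)$ and $\|\tilde g_i\|^2=O(1)$.

Let $\beta$ be the indicator of $Z$. Call a positive sample of the edge $(j,k)$ *tight* if $\sigma(\beta_j-\beta_k)=1$. There are exactly $2\operatorname{cut}(Z)$ tight samples.

**Lower bound on $V^*$.** Let $Z$ be a maximum cut. Let $S$ consist of $Z$, all copied coordinates, and $N-|Z|$ zero coordinates. Then $|S|=B$ and every $\pi$ equals $1$.

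For each cut edge, set $\alpha_i=C$ on its two tight samples and $\alpha_i=C/4$ on its eight negative samples. Set all other $\alpha_i$ to zero. This $\alpha$ is feasible and $\mathbf 1^T\alpha=4C\operatorname{cut}(Z)$. Edge by edge,
$$\sum_ia_i=0,\qquad\sum_ia_iu_i=0,\qquad\sum_ia_ig_i=0.\tag{11}$$

Consider $\Sigma=\sum_ia_iu_iu_i^T$, which is block diagonal. A cut edge contributes $2C\sigma(v_pv_q^T+v_qv_p^T)$, restricted to $Z$, to the first block. It contributes $-2C(e_pe_p^T+e_qe_q^T)$ to the second. By (9), these have traces $4C$ and $-4C$, so $\operatorname{tr}\Sigma=0$.

The first block is a submatrix of $\Phi Y\Phi^T$, where $Y$ has $O(N)$ nonzero entries, each equal to $\pm2C$. The second block is diagonal, with entries $O(Cb)$ whose absolute values sum to $O(CN)$. Hence $\|\Sigma\|_F^2=O(C^2b^2N)$.

Taylor expansion gives
$$[K_S]_{ih}=1-N^{-4}\|u_i-u_h\|^2-N^{-6}\|g_i-g_h\|^2+\tfrac12N^{-8}\|u_i-u_h\|^4+O(N^{-10}b).$$
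By (11), the first three terms contribute nothing to $a^TK_Sa$, and
$$\sum_{i,h}a_ia_h\|u_i-u_h\|^4=2(\operatorname{tr}\Sigma)^2+4\|\Sigma\|_F^2 .$$
Since $\|a\|_1=O(CN)$, we obtain $a^TK_Sa=O(N^{-8}C^2b^2N)$, which is $o(CN)$ by (10). Thus $V(S)\ge4C\operatorname{cut}(Z)-o(CN)$.

**Upper bound on $V(S)$.** Let $S$ be any set of size $B$. For each group $f$ put $\lambda_f=\|(v_f)_Z\|^2-1$, and for each sample put
$$\varphi_i=\|u_i\|^2-\lambda^Tg_i-4 .$$
On negative samples, $\varphi_i$ equals $0$ or $4\pi-4=O(1/N)$. On positive samples, (9) gives $\varphi_i=2\sigma(\beta_j-\beta_k)-2$. This is $0$ for tight samples and at most $-2$ for the others.

Let $w$ be supported on the third block, with entries $\lambda_f/(N\sqrt\pi)$, so that $w^Tx^i_S=N^{-4}\lambda^Tg_i$. Since $|\lambda_f|\le2|f|\le2b$ and $\sum_f|f|=O(N)$, we have $\|w\|^2=O(b/N)\le2$ for large $N$. Define
$$\psi_i=e^{-\|x^i_S\|^2}\big(1+w^Tx^i_S\big)=1-N^{-4}\big(\varphi_i+4+O(N^{-2})\big).$$

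Write the kernel as $e^{-\|x\|^2}e^{-\|x'\|^2}\sum_{l\ge0}(2x^Tx')^l/l!$. Every term is a positive semidefinite kernel. Keeping the terms $l=0,1$ and applying the Cauchy–Schwarz inequality gives
$$a^TK_Sa\ge\Big(\sum_ia_ie^{-\|x^i_S\|^2}\Big)^2+2\Big\|\sum_ia_ie^{-\|x^i_S\|^2}x^i_S\Big\|^2\ge\frac12\Big(\sum_ia_i\psi_i\Big)^2 .$$

Now let $\alpha$ be feasible. Let $\mu$ be its total weight on positive samples that are not tight, and put $\chi=N^4\sum_ia_i\psi_i$. Since $\sum_ia_i=0$ and $\|a\|_1=O(CN)$,
$$\chi=-\sum_ia_i\varphi_i+o(CN)\ge2\mu-o(CN).$$
The two classes carry equal weight, so $\mathbf 1^T\alpha\le4C\operatorname{cut}(Z)+2\mu$. The dual objective is therefore at most
$$4C\operatorname{cut}(Z)+o(CN)+\chi-\tfrac14N^{-8}\chi^2\le4C\operatorname{cut}(Z)+o(CN)+N^8 .$$
By (10), the last term is $o(CN)$. All estimates are uniform in $S$ and $\alpha$, which completes the proof. ∎
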